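\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\ip}{\mathrm{ip}^\times}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the limit of the largest margin\\ multithreshold classifier: from R\'enyi to Shannon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As its window width goes to zero, the non-regularized Multithreshold Entropy Linear Classifier becomes the largest margin multithreshold classifier, which memorizes any training set. We ask what this classifier learns from $N$ noisy samples in dimension $d$. For a broad family of distributions and every $2\le d=o(N)$ we find the asymptotics of its margin, its projection and its test error. For $d\ll N/\ln N$ the projection maximizes R\'enyi's quadratic cross entropy of the true densities. Above an explicit multiple of $N/\ln N$ it maximizes Shannon's mutual information. In between it minimizes the free energy of a one-dimensional Widom--Rowlinson mixture. As a consequence, the error on two radial Gaussians has a peak at $d\asymp N/\ln N$, and on other Gaussian data appending pure noise features lowers the error from $1/2$ to at most twice the Bayes risk.
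\end{abstract}

\section{Introduction}

A multithreshold linear classifier projects the data on a unit vector $v$ and cuts the line into labelled intervals. Its margin on a sample $\{(x_i,y_i)\}_{i=1}^N\subset\R^d\times\{-1,+1\}$, and the largest such margin, are
$$
M(v)=\min\{|v^Tx_i-v^Tx_j| : y_i\ne y_j\},\qquad M_N=\max_{\|v\|=1}M(v).
$$
Czarnecki and Tabor~\cite{ct} posed the maximization of $M$ as the multithreshold analogue of support vector machines. They showed that their Multithreshold Entropy Linear Classifier (MELC), without regularization, solves this problem as the window width $\sigma$ goes to zero. Czarnecki~\cite{cz} observed that the model then fits every consistent sample. For his analysis of consistency he took the opposite limit, in which the kernel estimates equal the true densities. This leaves open what the memorizing classifier converges to. Almost every $v$ has zero training error and $M(v)$ is determined by a single pair of points, so it is not clear that its maximizer carries any information.

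Earlier work on multithreshold models counts the dichotomies they realize~\cite{oa,nsz} or bounds their generalization error from above~\cite{anthony}. It does not identify the selected projection. Exact asymptotics of the largest margin and of its error are known for a single threshold and $d$ proportional to $N$~\cite{gardner,mrsy}. The theory of high dimensional projection pursuit~\cite{bkn,mz} describes the empirical distributions of projections. For $d=o(N)$ these are uniformly close to the true ones, and the margin lives on a finer scale. In fixed dimension, the nearest geometric result we know concerns the largest inradius in a Poisson line tessellation~\cite{ch}.

In this paper we answer the question for all $d=o(N)$. Let $H$ be the smallest conditional entropy $H(y\mid v^Tx)$ of the label given a projection, in nats. We prove that there are three regimes.
\begin{center}
\begin{tabular}{lll}
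\hline
$\lim d\ln N/N$ & margin & the projection minimizes\\
\hline
$0$ & $\asymp d\ln N/N^2$ & cross information potential\\
in $(0,H)$ & $\asymp 1/N$ & Widom--Rowlinson free energy\\
in $[H,\infty]$ & $e^{-(1+o(1))NH/d}$ & conditional Shannon entropy\\
\hline
\end{tabular}
\end{center}
We obtain the constants in the first two rows and the limiting test error in all three. The first row shows that the population objective studied in~\cite{cz} is still the right one for windows far too small to estimate a density. The other rows show where this stops being true. We conclude with two Gaussian examples.

\section{Multithreshold Entropy Linear Classifier}

The samples are independent copies of $(x,y)$, with class densities $f_\pm$ and priors $p_\pm$. The dimension and the distribution may depend on $N$. Throughout we assume that $2\le d=o(N)$ and that, for a fixed constant $B$,
\begin{itemize}
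\item $x=z+\xi$, where $\xi\sim\nor(0,I)$ is independent of $(z,y)$,
\item $p_\pm\ge1/B$ and $\E e^{|v^Tx|/B}\le2$ for every unit vector $v$.
\end{itemize}
So each class is an arbitrary light-tailed distribution smoothed by a Gaussian kernel, whose unit width only fixes the scale. This covers Gaussian mixtures with bounded means and covariances between $I$ and a constant multiple of $I$.

The letters $v,w$ denote unit vectors. Constants $c,C>0$ depend neither on $N$ nor on directions. We write whp for ``with probability tending to one'', and limits of random variables are in probability.

Let $g^v_\pm$ be $p_\pm$ times the density $v^Tf_\pm$ of a projected class, so that $g_\pm^v(u)=\E[1_{y=\pm1}\nor(u-v^Tz)]$, where $\nor$ is the standard normal density. Since $\E|v^Tz|\le\E|v^Tx|\le B$, for every $T>0$ we have
\begin{equation}\label{eq:g}
\begin{gathered}
g^v_++g^v_-\le\tfrac12,\qquad |g^v_\pm(u)-g^w_\pm(u')|\le|u-u'|+B\|v-w\|,\\
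g^v_\pm\ge c_T>0\ \text{ on }[-T,T],\qquad \PP(|v^Tx|>T)\le2e^{-T/B}.
\end{gathered}
\end{equation}
The cross information potential of the true densities is
$$
\ip(v)=\int (v^Tf_+)(v^Tf_-),
$$
and $-\ln\ip(v)$ is R\'enyi's quadratic cross entropy. Non-regularized MELC minimizes the same integral for the Gaussian kernel estimates of width $\sigma$. Equivalently, its projection $v_\sigma$ minimizes
\begin{equation}\label{eq:melc}
\sum_{y_i=+1,\;y_j=-1}\exp\Big(-\frac{(v^Tx_i-v^Tx_j)^2}{4\sigma^2}\Big).
\end{equation}
It then predicts the class with the larger estimated density.

\begin{definition}[Largest margin rule]
The largest margin rule along $v$ has a threshold halfway between each two neighbouring projected samples with different labels. Thus it predicts the label of the nearest projected sample. Its probability of error on a fresh point, given the training set, is denoted by $\err(v)$.
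\end{definition}

It is enough to study this rule. The first half of the next observation is due to~\cite{ct}.

\begin{observation}\label{ob:melc}
If $M_N\to0$ and $\sigma\sqrt{\ln N}/M_N\to0$, then $M(v_\sigma)/M_N\to1$ and the error of non-regularized MELC is $\err(v_\sigma)+o(1)$.
\end{observation}
\begin{proof}
The sum \eqref{eq:melc} is between $1$ and $N^2$ times $e^{-M(v)^2/4\sigma^2}$. Hence $M:=M(v_\sigma)$ satisfies $M^2\ge M_N^2-8\sigma^2\ln N$.

Let $r_1<r_2$ be the distances from $u\in\R$ to the two projected classes, and let $p$ be the sample at distance $r_2$. The neighbour $p'$ of $p$ in the direction of $u$ has the other label, so $(p+p')/2$ is a threshold and
$$
r_2^2-r_1^2\ge(u-p)^2-(u-p')^2\ge2M\,|u-(p+p')/2|.
$$
MELC predicts the nearer class if $r_2^2-r_1^2>2\sigma^2\ln N$. So the two rules differ only within $\sigma^2\ln N/M=o(M)$ of a threshold. The thresholds are at least $M$ apart, and \eqref{eq:g} finishes the proof.
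\end{proof}

\section{Largest margin asymptotics}

We begin with the limiting objective. Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. For $a,b>0$ and $0\le t<\infty$ put
$$
J_t(k)=a\,h(k/a)+b\,h(k/b)+(a+b)\ln(1-2tk),
$$
where $0\le k\le\min\{a,b\}$ and $2tk<1$. We have $J_t''\le-2/k\le-2/a$, and the maximum is attained at the unique root $k_t$ of
\begin{equation}\label{eq:k}
(a-k)(b-k)=k^2\exp\Big(\frac{2t(a+b)}{1-2tk}\Big).
\end{equation}
Define
$$
\phi_\infty(a,b)=(a+b)\,h\Big(\frac a{a+b}\Big),\qquad \phi_t=\phi_\infty-J_t(k_t),\qquad \tau_t=2tk_t,\qquad\tau_\infty=0 .
$$
Here $\phi_t$ is the excess free energy of two kinds of particles on a line, with densities $a$ and $b$, when unlike particles must stay $t$ apart. This is the Widom--Rowlinson mixture~\cite{wr}, and $\tau_t$ is the fraction of the line taken by the compulsory gaps.

\begin{definition}[Limiting objective and error]
For $t\in[0,\infty]$, writing $g_\pm=g^v_\pm$, let
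$$
\Phi_t(v)=\int\phi_t(g_+,g_-),\qquad \Phi_t^*=\min_v\Phi_t(v),
$$
$$
\Er_t(v)=\int\frac{2g_+g_-}{g_++g_-}+\frac12\int\tau_t(g_+,g_-)\frac{(g_+-g_-)^2}{g_++g_-}.
$$
\end{definition}

Note that $\Phi_\infty(v)=H(y\mid v^Tx)$, and that $\Er_0=\Er_\infty$ is the nearest neighbour error of Cover and Hart~\cite{cover}. We can also write $\Er_t=\int g_+(1-\pi_t)+g_-\pi_t$, where $\pi_t$ is evaluated at $(g_+,g_-)$ and
$$
\pi_t(a,b)=\frac{\tau_t}2+(1-\tau_t)\frac a{a+b}.
$$

\begin{observation}\label{ob:phi}
The following hold uniformly in $N$ and $v$.
\begin{itemize}
\item[(a)] The ratio $\Phi_t(v)/\min\{1,t\}$ lies in $[c,1]$ and tends to $2p_+p_-\ip(v)$ as $t\to0$.
\item[(b)] This ratio and $\Er_t(v)$ are uniformly continuous in $(t,v)$, where $t$ ranges over the compact interval $[0,\infty]$.
\item[(c)] If $t<t'\le\infty$, then $\Phi_{t'}(v)-\Phi_t(v)\ge c(t,t')>0$.
\end{itemize}
\end{observation}
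\begin{proof}
We have $k_0=ab/(a+b)$ and $\phi_0=0$. The derivative $\partial_t\phi_t=2(a+b)k_t/(1-\tau_t)$ is positive and continuous, and equals $2ab$ at $t=0$. By \eqref{eq:k}, $k_t\le\sqrt{ab}\,e^{-t(a+b)}$, which gives continuity at $t=\infty$. So $\tau_t$ and $\phi_t/\min\{1,t\}$ are continuous on $[0,\infty]\times(0,\infty)^2$, and the latter is positive. For $a+b\le1$ it is at most $a+b$: for $t\ge1$ use $\phi_t\le\phi_\infty$, and for $t\le1$ use $\phi_t\le-(a+b)\ln(1-2tk_0)$. Now split each integral at $\pm T$ and apply \eqref{eq:g}.
\end{proof}

\subsection{A fixed projection}

Place $m$ positive and $n$ negative points independently and uniformly in $[0,1]$. Let $A$ be the event that points with different labels are at least $\theta$ apart, and put $q(m,n,\theta)=\PP(A)$. Let $R$ be the number of label changes from left to right, and $V$ the length of the part of $[0,1]$ whose nearest point is positive. One-dimensional mixtures of this kind are known to be exactly solvable (see~\cite{santos}). We derive the form that we need.

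\begin{lemma}\label{lem:wr}
We have $q(m,n,\theta)=\E(1-R\theta)_+^{m+n}$. Let $K\to\infty$, $\theta\to0$ and $K\theta\to t\in[0,\infty]$. Then, uniformly for $(a,b)=(m/K,n/K)$ in a compact subset of $(0,\infty)^2$,
$$
q(m,n,\theta)=e^{-K\phi_t(a,b)+o(K)},\qquad \PP\big(|V-\pi_t(a,b)|>\eps\mid A\big)\le e^{-cK}
$$
for large $K$, where $c>0$ depends only on $\eps$, $t$ and the compact set.
\end{lemma}
\begin{proof}
The order of the labels is uniform and independent of the $m+n+1$ spacings, which are uniform on the simplex. Given the order, $A$ says that $R$ specified spacings are at least $\theta$. This has probability $(1-R\theta)_+^{m+n}$. Given also $A$, subtracting $\theta$ from those spacings leaves $(1-R\theta)(S_j)_j$, with $(S_j)_j$ uniform on the simplex. Therefore
$$
V=\tfrac12R\theta+(1-R\theta)\sum_j c_jS_j,
$$
where the $c_j\in\{0,\frac12,1\}$ depend on the order and $|\sum c_j-m|\le1$. Writing the $S_j$ as normalized exponential variables, Bernstein's inequality shows that $\sum c_jS_j$ is exponentially concentrated at $a/(a+b)$. It remains to estimate $q$ and to show that, given $A$, the product $R\theta$ is exponentially concentrated at $\tau_t$.

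There are $\binom{m-1}{i-1}\binom{n-1}{j-1}$ orders with $i$ positive and $j$ negative runs if $|i-j|=1$, and twice as many if $i=j$. By Stirling's formula, for every possible value $r<1/\theta$ of $R$,
$$
\PP(R=r,\ A)=\exp\big(K\,J_{K\theta}(r/2K)-K\phi_\infty+o(K)\big).
$$
There are $O(K)$ values of $r$. For $t<\infty$ both claims follow from $J''\le-2/a$. For $t=\infty$ we have $r<1/\theta=o(K)$, so the right side is $(1-r\theta)^{m+n}e^{-K\phi_\infty+o(K)}$. Both claims then follow by comparison with the term $r=1$.
\end{proof}

For margins much smaller than $1/N$ we need a finer bound. We write $r(v,w)=\sqrt{1-(v^Tw)^2}$.

\begin{lemma}\label{lem:suen}
If $N\gamma\to0$, then uniformly in $v$ and $w$,
\begin{align*}
\ln\PP(M(v)\ge\gamma)&\le-N\Phi_{N\gamma}(v)+o(N^2\gamma),\\
\ln\PP(M(v)\ge\gamma,\ M(w)\ge\gamma)&\le-2N\Phi^*_{N\gamma}+N^2\gamma\Big(o(1)+\frac{C\gamma}{r(v,w)}\Big).
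\end{align*}
\end{lemma}
\begin{proof}
We use Janson's form of Suen's inequality~\cite{janson}. For indicators $I_e$ with a dependency graph, $\PP(\sum I_e=0)\le\exp(-\sum\E I_e+\Delta e^{2\delta})$. Here $\Delta$ is the sum of $\E I_eI_{e'}$ over the edges of the graph, and $\delta=\max_e\sum_{e'\sim e}\E I_{e'}$.

Let $e$ range over the pairs $\{i,j\}$, two pairs being adjacent when they intersect. Let $I^v_e$ indicate that $y_i\ne y_j$ and $|v^T(x_i-x_j)|<\gamma$. By \eqref{eq:g} and Observation~\ref{ob:phi},
$$
\sum_e\E I^v_e=\binom N2\,4\gamma\Big(\int g^v_+g^v_-+O(\gamma)\Big)=N\Phi_{N\gamma}(v)+o(N^2\gamma).
$$
Because of the Gaussian component, the two projections of $x_i-x_j$ have joint density at most $C/r(v,w)$. So $\E I_e^vI_e^w\le C\gamma^2/r(v,w)$. Apply the inequality to $I_e^v$ and to $\max\{I^v_e,I^w_e\}$. In both cases $\delta=O(N\gamma)$, and conditioning on the common sample gives $\Delta=O(N^3\gamma^2)=o(N^2\gamma)$.
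\end{proof}

\subsection{All projections at once}

For a deterministic sequence $\gamma\in(0,1)$ put
$$
\ell=\ln(1/\gamma),\qquad D=(d-1)\ell .
$$
At resolution $\gamma$ the sphere has about $e^D$ directions, and we will compare $D$ with $N\Phi_{N\gamma}$. Call $\gamma$ \emph{admissible} if $D\asymp N\min\{1,N\gamma\}$. Since $d=o(N)$, this forces $\gamma\to0$. Hence $N^2\gamma\ge cD\to\infty$ and $\ell\le2\ln N$ for large $N$. Moreover,
\begin{equation}\label{eq:adm}
N\gamma=N\min\{1,N\gamma\}\max\{\gamma,1/N\}=O\big(d\,\ell\max\{\gamma,1/N\}\big)=o(d).
\end{equation}
In the next two proofs we pass to a subsequence on which $N\gamma\to t\in[0,\infty]$. Then $D\asymp N$ if $t>0$, and $D\asymp N^2\gamma$ if $t=0$.

\begin{proposition}\label{pr:up}
Let $\gamma$ be admissible and $\eps\in(0,1)$. Whp every $v$ with $M(v)\ge\gamma$ satisfies $N\Phi_{N\gamma}(v)\le(1+\eps)D$. If in addition $D\le N\Phi^*_{N\gamma}+o(N)$, then whp every such $v$ satisfies $|\err(v)-\Er_{N\gamma}(v)|\le2\eps$.
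\end{proposition}
\begin{proof}
The sets $\{y=\pm1,\ w^Tx\in L\}$, with $L$ an interval, form a class of Vapnik--Chervonenkis dimension $O(d)=o(N)$. So whp all their empirical frequencies are within a deterministic $o(1)$ of their probabilities~\cite{vapnik}. Call this event $\mathcal T$.

\emph{Step 1: one direction.} Let $\gamma'\sim\gamma$. We claim that, uniformly in $w$,
\begin{align}
\ln\PP(\mathcal T,\ M(w)\ge\gamma')&\le-N\Phi_{N\gamma}(w)+o(D),\label{eq:one}\\
\ln\PP(\mathcal T,\ M(w)\ge\gamma',\ |\err(w)-\Er_t(w)|>\eps)&\le-N\Phi_{N\gamma}(w)-c_\eps N\label{eq:two}
\end{align}
for large $N$, where $c_\eps>0$ does not depend on the choice of $\gamma'$.

Fix integers $T$ and $1/\beta$, and cut $[-T,T]$ into bins of length $\beta$. Let bin $j$ contain $N\beta a_j$ positive and $N\beta b_j$ negative projected samples. On $\mathcal T$, the numbers $a_j,b_j$ are within $o(1)$ of the averages of $g^w_\pm$ over the bin. Condition on the labels and on the bin, if any, of each sample, with counts of this kind. By \eqref{eq:g}, the joint density of the samples in $[-T,T]$ is at most $e^{C_T\beta N}$ times the density of independent uniform points in their bins. Apply Lemma~\ref{lem:wr} in every bin, with $K=N\beta$ and $\theta=\gamma'/\beta$. The conditional probability that $M(w)\ge\gamma'$ is then at most
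\begin{equation}\label{eq:bins}
\exp\big(-N\Phi_t(w)+N(2e^{-T/B}+\omega_T(\beta)+o(1))\big),
\end{equation}
where $\omega_T(\beta)\to0$ as $\beta\to0$. This proves \eqref{eq:one} for $t>0$. For $t=0$, \eqref{eq:one} follows from Lemma~\ref{lem:suen}.

For \eqref{eq:two}, fix an integer $T_0$ with $2e^{-T_0/B}\le\eps/4$ and take $T\ge T_0$. Let $V_j$ be the variable $V$ of the rescaled bin $j$. On $\mathcal T$, all empty subintervals of $[-T_0,T_0]$ have length $o(1)$. So the rule along $w$ is positive on a fraction $V_j+o(1)$ of each bin there. If $\beta$ is small and $|\err(w)-\Er_t(w)|>\eps$, it follows that
$$
\sum_{\text{bins in }[-T_0,T_0]}\beta\,|V_j-\pi_t(a_j,b_j)|\ge\eps/2 .
$$
Then the bins in this sum with $|V_j-\pi_t(a_j,b_j)|>\eps/8T_0$ have total length at least $\eps/4$. The number of possible sets of such bins is bounded. By Lemma~\ref{lem:wr}, the bound \eqref{eq:bins} therefore improves by a factor $e^{-cN}$, with $c$ independent of $T$ and $\beta$. Taking $T$ large and then $\beta$ small gives \eqref{eq:two}.

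\emph{Step 2: a large margin persists on a set of large volume.} Fix $\eta\in(0,\frac12)$ and let $\kappa=\gamma^{1+2\eta}$. Put
$$
L_v=\{e\perp v:\ \|e\|\le2,\ |e^Tx_i|\le\gamma^{-\eta}\text{ for all }i\},
$$
$$
U_v=\big\{\sqrt{1-\kappa^2\|e\|^2}\;v+\kappa e:\ e\in L_v\big\}.
$$
We bound the volume of $L_v$ in the standard way, by the Khatri--\v Sid\'ak lemma~\cite{sidak}. It states that a symmetric convex set and a symmetric slab are nonnegatively correlated under any centred Gaussian measure. Let $e$ be a centred Gaussian vector in $v^\perp$ with covariance $I/(d-1)$, and let $s_i=\|x_i\|/\sqrt{d-1}$. A standard normal $\zeta$ satisfies $-\ln\PP(s|\zeta|\le1)\le C_\eta s^{1/\eta}$ for all $s>0$. Hence
$$
\PP_e(L_v)\ge\tfrac34\exp\Big(-C_\eta\,\gamma\sum_is_i^{1/\eta}\Big).
$$
The exponent does not depend on $v$. The moments of $s_i$ are bounded, so by \eqref{eq:adm} its mean is $o(d)$. The density of $e$ is at most $((d-1)/2\pi)^{(d-1)/2}$, and the sphere has area at most $(C/(d-1))^{(d-1)/2}$. Also, $U_v$ projects orthogonally onto $\kappa L_v$. Thus whp, for all $v$, the normalized area of $U_v$ is at least
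\begin{equation}\label{eq:vol}
(c\kappa)^{d-1}=e^{-(1+2\eta+o(1))D}.
\end{equation}

Let $M(v)\ge\gamma$ and $w\in U_v$. Passing from $v$ to $w$ multiplies the projected samples by a common factor $1-O(\kappa^2)$ and moves each by at most $\gamma^{1+\eta}$. So $M(w)\ge\gamma':=\gamma(1-3\gamma^\eta)$, and samples with different labels keep their order. Each of the $O(T/\gamma)$ thresholds in $[-T,T]$ moves by $o(\gamma)$. By \eqref{eq:g} and Observation~\ref{ob:phi}, uniformly in such $v$ and $w$,
$$
\err(w)=\err(v)+o(1),\quad \Er_t(w)=\Er_{N\gamma}(v)+o(1),\quad\Phi_{N\gamma}(w)\sim\Phi_{N\gamma}(v).
$$

\emph{Step 3: comparing volumes.} If $v$ violates the first claim, then $U_v$ lies in the set
$$
\{w: M(w)\ge\gamma',\ N\Phi_{N\gamma}(w)\ge(1+\eps/2)D\}.
$$
By \eqref{eq:one} and Fubini's theorem, the expected normalized area of this set on $\mathcal T$ is at most $e^{-(1+\eps/2-o(1))D}$. With $\eta=\eps/8$, Markov's inequality shows that whp the area is smaller than \eqref{eq:vol}, so no such $v$ exists. For the second claim, \eqref{eq:two} gives in the same way an expected area of at most $e^{-D-c_\eps N/2}$. Since $D=O(N)$, it is enough to take $\eta$ small.
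\end{proof}

The converse uses a weighted second moment. The idea of choosing weights which cancel the leading correlation is familiar from random satisfiability~\cite{ap}. Here we need two constructions, depending on whether the margin is much larger than the typical spacing $1/N$.

\begin{proposition}\label{pr:low}
If $\gamma$ is admissible and $N\Phi^*_{N\gamma}\le(1-\eps)D$ for a fixed $\eps\in(0,1)$, then $M_N\ge\gamma$ whp.
\end{proposition}
\begin{proof}[Proof for $t<\infty$]
Let $v_0$ minimize $\Phi_{N\gamma}$, and let $\nu$ be the uniform distribution on the cap of angular radius $1/\ell$ around $v_0$. On this cap $\Phi_{N\gamma}(v)\sim\Phi^*_{N\gamma}$.

\emph{Step 1: the weights.} Put $K=\ln^2N$ and cut the line into cells of length $\delta=K/N$. Call a cell \emph{clean} if its samples are at least $\gamma/2$ from its ends and those with different labels are at least $\gamma$ apart. A cell with $m$ positive and $n$ negative uniform points is clean with probability
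$$
(1-\gamma/\delta)^{m+n}q(m,n,\theta),\qquad\theta=\gamma/(\delta-\gamma),\quad K\theta\sim N\gamma.
$$
Let $Q_v$ be the product of these numbers over all cells, for the counts of the projection on $v$. We claim that for some deterministic $\mu=N\Phi^*_{N\gamma}+o(D)$, each $v$ in the cap is \emph{regular} with probability $1-o(1)$, uniformly in $v$. By this we mean that no cell has more than $K$ samples and $Q_v\ge e^{-\mu}$.

Expected counts are at most $K/2$. By Chernoff's bound and a union over the samples, some cell has more than $K$ samples with probability at most $Ne^{-cK}\to0$. Similarly, for fixed $T$, whp all cells meeting $[-T,T]$ have counts $K(g^v_\pm+o(1))$ and the other cells hold at most $3Ne^{-T/B}$ samples. The factors $1-\gamma/\delta$ contribute $O(N^2\gamma/K)=o(D)$ to $-\ln Q_v$.

If $t>0$, use Lemma~\ref{lem:wr} for the cells meeting $[-T,T]$. For the other cells, a single order with at most one label change gives $-\ln q\le m+n$. If $t=0$, Jensen's inequality and $\E R=2mn/(m+n)$ give $-\ln q\le(2+o(1))\theta mn$ in all cells, and this is at most $N\gamma(m+n)$. In both cases
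$$
-\ln Q_v\le N\Phi_{N\gamma}(v)+o(D)+Ce^{-T/B}D .
$$
Letting $T$ grow slowly proves the claim.

Set $W_v=1/Q_v$ if $v$ is regular and all cells are clean, and $W_v=0$ otherwise. Then $W_v\le e^\mu$, and $W_v>0$ implies $M(v)\ge\gamma$.

\emph{Step 2: their moments.} Condition on all $(z_i,y_i)$. The vector $(v^Tx_i)_i\in\R^N$ is then Gaussian with identity covariance, and we take its mean as the origin. The cells divide $\R^N$ into cubes, and regularity depends only on the cube. On a regular cube, $\delta^{-N}W_v$ is a probability density for the offset $\zeta\in[-\delta/2,\delta/2]^N$ from the centre. This density is unchanged when we reflect the samples of any one cell, and each cell has at most $K$ of them. Averaging over the reflections and using $\cosh u\le e^{u^2/2}$ gives
\begin{equation}\label{eq:mgf}
1\le\E e^{b^T\zeta}\le e^{K\delta^2\|b\|^2/8}\qquad(b\in\R^N).
\end{equation}
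So a regular cube with centre $u$ contributes at least $\delta^N\nor(u)e^{-N\delta^2/8}$ to the mean of $W_v$. Its probability is at most $\delta^N\nor(u)e^{\delta^2\|u\|^2/8}$. Cubes with $\|u\|^2\le4N$ carry probability $1-o(1)$, and $N\delta^2\to0$. After averaging over the $(z_i,y_i)$ we get $\E W_v\ge1-o(1)$.

Now take $v,w$ with $r=r(v,w)$ and $\chi:=K\delta^2/r^2\le1$. The pairs $(v^Tx_i,w^Tx_i)$ are conditionally independent Gaussians, whose covariance $\Sigma$ has eigenvalues at least $r^2/2$. Let $\nor_\Sigma$ be their centred density. A pair of cubes is given by centres $u_1,\dots,u_N\in\R^2$, measured from the means. Bound $\ln\nor_\Sigma$ by its tangent plane at $u_i$ and use \eqref{eq:mgf} in both cubes. The pair then contributes to the mean of $W_vW_w$ at most
$$
\prod_i\delta^2\nor_\Sigma(u_i)\,e^{K\delta^2\|\Sigma^{-1}u_i\|^2/8}\le\prod_i\delta^2G(u_i),\qquad G(u)=\nor_\Sigma(u)\,e^{\chi\,u^T\Sigma^{-1}u/4}.
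$$
By Jensen's inequality, the average of $G$ over the square of side $\delta$ centred at $u$ is at least $G(u)e^{-\delta^2/2r^2}$. So the sum of $\delta^2G$ over a grid is at most $e^{\chi/2}\int G=e^{\chi/2}/(1-\chi/2)\le e^{2\chi}$. We obtain
\begin{equation}\label{eq:pair}
\E W_vW_w\le e^{2N\chi}=\exp\Big(\frac{2K^3}{Nr^2}\Big).
\end{equation}

\emph{Step 3: integrating over directions.} Let $Z=\int W_v\,d\nu(v)$, so that $\E Z\ge1-o(1)$. For $v$ in the cap, $\nu\{w:r(v,w)\le r_0\}\le(C\ell r_0)^{d-1}$. We split $\E Z^2$ into three parts.
\begin{itemize}
\item Pairs with $r>N^{-1/4}$ contribute at most $1+o(1)$, by \eqref{eq:pair}.
\item Pairs with $\gamma^{1-\eps/2}<r\le N^{-1/4}$ have measure at most $e^{-D/10}$, and they satisfy $\E W_vW_w\le e^{o(D)}$. For $t>0$ this is \eqref{eq:pair}, since $\chi=O(K^3\gamma^\eps)\to0$. For $t=0$ it follows from $W_vW_w\le e^{2\mu}$ and Lemma~\ref{lem:suen}.
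\item The remaining pairs contribute at most $e^\mu(C\ell\gamma^{1-\eps/2})^{d-1}\E Z=o(\E Z)$, because $\mu\le(1-\eps+o(1))D$.
\end{itemize}
Hence $\PP(M_N\ge\gamma)\ge\PP(Z>0)\ge(\E Z)^2/\E Z^2\to1$.
\end{proof}

\begin{proof}[Proof for $t=\infty$]
Now $N\asymp d\ell$ and $d\to\infty$. Let $v_0$ minimize $\Phi_\infty$, so that $N\Phi_\infty(v_0)\le(1-\eps+o(1))D$. Write $g_\pm=g^{v_0}_\pm$ and $g=g_++g_-$.

\emph{Step 1: fixed thresholds.} For fixed $\eta>0$, the functions $\psi_\pm=(g_\pm+\eta)/(g+2\eta)$ are Lipschitz and bounded below, uniformly in $N$, and they sum to one. Convexity of $-\ln$ gives
$$
\E[-\ln\psi_y(v_0^Tx)]\le\Phi_\infty(v_0)+\int\min\{g,2\eta\}.
$$
By \eqref{eq:g} we can fix $\eta$ so that the last integral is at most $\eps D/8N$.

Cut the line into cells of length $\delta=\ell\gamma$. In the cell starting at $u$, place a positive and a negative interval of lengths $\psi_\pm(u)(\delta-2\gamma)$, each followed by a gap of length $\gamma$. Let $F_\pm$ vanish outside the intervals of its sign, be constant on each of them, and have average one on each cell. Then $F_\pm\le(1+o(1))/\psi_\pm$, and $F_\pm-1$ has an antiderivative bounded by $\delta$. If $F_{y_i}(v^Tx_i)>0$ for all $i$, then $M(v)\ge\gamma$.

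\emph{Step 2: the weights.} Consider $v=\sqrt{1-\ell^{-2}}\,v_0+e/\ell$, with $e$ a unit vector in $v_0^\perp$. Condition from now on on all $(z_i,y_i,v_0^T\xi_i)$. Then $v^Tx_i=m_i+\zeta_i/\ell$, where the $\zeta_i=e^T\xi_i$ are independent standard normal variables and the numbers $m_i=m_i(e)$ satisfy
$$
|m_i-v_0^Tx_i|\le(|v_0^Tx_i|+|e^Tz_i|)/\ell .
$$
The function $\zeta\mapsto F_{y_i}(m_i+\zeta/\ell)-1$ has an antiderivative bounded by $\delta'=\ell^2\gamma$. Integrating by parts, its integrals against $\nor(\zeta)$ and $\zeta\nor(\zeta)$ over each of the half-lines $\zeta>0$ and $\zeta<0$ are $O(\delta')$. We can therefore multiply $F_{y_i}(m_i+\zeta/\ell)$ by a constant $1+O(\delta')$ on each half-line so that the resulting function $G=G_{i,e}\ge0$ satisfies
$$
\E G(\zeta)=1,\qquad\E\,\zeta G(\zeta)=0.
$$
In the orthonormal Hermite basis, $G=1+\sum_{k\ge2}c_kH_k$. The function $G-1$ has an antiderivative $\Gamma$ with $|\Gamma(\zeta)|\le C\delta'(1+|\zeta|)$, and integration by parts gives $c_k=\sqrt{k+1}\,\E\,\Gamma H_{k+1}$. Thus $\sum c_k^2/(k+1)\le C\delta'^2$. For two directions with $\rho=e^Te'\in(-1,1)$, Mehler's formula gives
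\begin{equation}\label{eq:mehler}
\E\,G_{i,e}(e^T\xi_i)\,G_{i,e'}(e'^T\xi_i)=1+\sum_{k\ge2}\rho^kc_kc_k'\le1+\frac{C\delta'^2\rho^2}{1-|\rho|},
\end{equation}
since $(k+1)|\rho|^k\le3\rho^2/(1-|\rho|)$ for $k\ge2$.

Let $W_e=\prod_iG_{i,e}(e^T\xi_i)$, which has mean one. Using $G^2\le(1+o(1))G/\psi_{y_i}(m_i+\zeta/\ell)$ and the Lipschitz property of $1/\psi_\pm$, we get
$$
\ln\E W_e^2\le-\sum_i\ln\psi_{y_i}(v_0^Tx_i)+\frac C\ell\sum_i\big(|v_0^Tx_i|+|e^Tz_i|\big)+o(N).
$$
Let $\mathcal G=\{e:\sum_i|e^Tz_i|\le N\sqrt\ell\}$. By Markov's inequality and the law of large numbers, whp the conditioned variables are such that $\mathcal G$ has normalized area $1-o(1)$ and $\E W_e^2\le e^{(1-3\eps/4)D}$ for all $e\in\mathcal G$. Assume this.

\emph{Step 3: integrating over directions.} Let $Z=\int_{\mathcal G}W_e\,de$, with respect to normalized area, so that $\E Z\to1$. Pairs with $1-|\rho|\le\gamma^{2-\eps}$ have measure at most $2(C\gamma^{1-\eps/2})^{d-2}=e^{-(1-\eps/2+o(1))D}$. By the Schwarz inequality they contribute $o(1)$ to $\E Z^2$. For the other pairs, \eqref{eq:mehler} gives
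$$
\E W_eW_{e'}\le e^{\lambda\rho^2},\qquad\lambda=CN\ell^4\gamma^\eps=o(d).
$$
For independent uniform $e,e'$, the even moments of $\sqrt{d-1}\,\rho$ are at most those of a standard normal variable. So the average of $e^{\lambda\rho^2}$ tends to one. Hence $\E Z^2\le1+o(1)$, and $Z>0$ whp.
\end{proof}

\subsection{The limit}

The two propositions meet at the solution $\gamma_N\in(0,1)$ of
\begin{equation}\label{eq:main}
N\,\Phi^*_{N\gamma}=(d-1)\ln(1/\gamma).
\end{equation}
It exists and is unique, as the left side is continuous and increases from $0$, while the right side decreases from $\infty$ to $0$. Put
$$
t_N=N\gamma_N,\qquad\alpha_N=\frac{d\ln N}N,\qquad H=\Phi^*_\infty=\min_vH(y\mid v^Tx).
$$

\begin{theorem}\label{th:main}
Let $\hat v$ be any direction, chosen from the data, with $M(\hat v)/M_N\to1$. Then
$$
\frac{\ln M_N}{\ln\gamma_N}\to1,\qquad\frac{\Phi_{t_N}(\hat v)}{\Phi^*_{t_N}}\to1,\qquad\err(\hat v)-\Er_{t_N}(\hat v)\to0 ,
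$$
and $M_N/\gamma_N\to1$ if $t_N$ is bounded. In particular:
\begin{itemize}
\item[(i)] If $\alpha_N\to0$, then $t_N\to0$, $\ip(\hat v)-\min_v\ip(v)\to0$ and
$$
M_N\sim\frac{(d-1)\ln(N^2/d)}{2p_+p_-N^2\min_v\ip(v)} .
$$
\item[(ii)] If $\alpha_N/H$ stays in a compact subset of $(0,1)$, then $t_N$ stays in a compact subset of $(0,\infty)$, $\Phi^*_{t_N}=\alpha_N+o(1)$ and $M_N\sim t_N/N$.
\item[(iii)] If $\liminf\alpha_N/H\ge1$, then $t_N\to\infty$, $\Phi_\infty(\hat v)-H\to0$ and $\ln(1/M_N)\sim NH/d$.
\end{itemize}
\end{theorem}
\begin{proof}
We may pass to a subsequence on which $t_N\to t\in[0,\infty]$. By Observation~\ref{ob:phi}(a), $\gamma_N$ is admissible, and so are its modifications below.

Suppose that $t<\infty$. Replacing $\gamma_N$ by $(1\pm\eps)\gamma_N$ changes the right side of \eqref{eq:main} by a factor $1+o(1)$. By Observation~\ref{ob:phi}, it changes the left side by a factor of at least $1+c$ or at most $1-c$, respectively. Propositions~\ref{pr:up} and~\ref{pr:low} give $M_N/\gamma_N\to1$.

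Suppose that $t=\infty$. Proposition~\ref{pr:up} gives $M_N<\gamma_N^{1-\eps}$ whp. For fixed $T\ge1$ let $\gamma=\max\{\gamma_N^{1+\eps},T/N\}$, which is eventually less than $\gamma_N$. Passing from $\gamma_N$ to $\gamma$ raises the right side of \eqref{eq:main} and lowers the left side. Either the right side grows by the factor $1+\eps$, or, by Observation~\ref{ob:phi}(b,c), the left side is multiplied by at most $1-c$. So $M_N\ge\gamma$ whp, by Proposition~\ref{pr:low}. Hence $\ln M_N/\ln\gamma_N\to1$ and $NM_N\to\infty$.

Letting $\eps\to0$ and $T\to\infty$ slowly, we find a deterministic $\gamma$ such that $M(\hat v)\ge\gamma$ whp. It satisfies $\gamma\sim\gamma_N$ if $t<\infty$, while $\ln\gamma\sim\ln\gamma_N$ and $N\gamma\to\infty$ if $t=\infty$. In both cases $\Phi_{N\gamma}\sim\Phi_{t_N}$ and $\Er_{N\gamma}-\Er_{t_N}\to0$ uniformly, and $D\sim N\Phi^*_{N\gamma}$. The two claims about $\hat v$ now follow from Proposition~\ref{pr:up}.

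For the three regimes, write \eqref{eq:main} as
$$
\Phi^*_{t_N}=\tfrac{d-1}N\,(\ln N-\ln t_N).
$$
By Observation~\ref{ob:phi}, $t=0$ implies $\alpha_N\to0$, and $t=\infty$ implies $\liminf\alpha_N/H\ge1$. If $0<t<\infty$, then $\alpha_N=\Phi^*_{t_N}+o(1)$, and $\alpha_N/H$ eventually stays in a compact subset of $(0,1)$. These conclusions exclude one another, which identifies $t$ in each regime. In (i) we have $2p_+p_-N^2\gamma_N\min_v\ip(v)\sim(d-1)\ell$ with $\ell=\ln(1/\gamma_N)$. So $\ell+\ln\ell=\ln(N^2/d)+O(1)$ and $\ell\sim\ln(N^2/d)$. In (iii) we have $NH\sim d\ell$. The statements about $\ip(\hat v)$ and $\Phi_\infty(\hat v)$ follow from Observation~\ref{ob:phi}(a,b).
\end{proof}

By Observation~\ref{ob:melc}, the theorem gives the projection and the error of non-regularized MELC for every window $\sigma=o(M_N/\sqrt{\ln N})$, however small.

\section{Examples}

Czarnecki~\cite{cz} showed that minimizing $\ip$ selects the best projection for two radial Gaussians. The same is true of every $\Phi_t$. The error, however, is not monotone in the dimension. Below, $e_1$ is the first coordinate vector.

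\begin{observation}\label{ob:radial}
Let $f_\pm=\nor(\pm me_1,s_\pm^2I)$, with fixed $m>0$, $s_\pm\ge1$ and priors, and let $\alpha_N\to\alpha\in[0,\infty]$. Then $|\hat v^Te_1|\to1$. The error $\err(\hat v)$ tends to the nearest neighbour error $\Er_0(e_1)$ if $\alpha=0$ or $\alpha\ge H$. For $0<\alpha<H$ it tends to the strictly larger value $\Er_t(e_1)$, where $\Phi_t(e_1)=\alpha$.
\end{observation}
\begin{proof}
We first show that $\partial_a\partial_b\phi_t>0$ for $0<t<\infty$. Put $k=k_t$, $X=1/(a-k)$, $Y=1/(b-k)$ and $u=2t/(1-2tk)$. Implicit differentiation gives
$$
\partial_a\partial_b\phi_t=\frac1{a+b}-\frac{(X-u)(Y-u)}{X+Y+2/k+(a+b)u^2}.
$$
Since $(a+b)XY=X+Y+2kXY$, this has the sign of
$$
\tfrac2k(1-k^2XY)+(a+b)u(X+Y),
$$
which is positive because $k^2XY\le1$ by \eqref{eq:k}. The mixed derivatives of $\phi_\infty$ and of $2ab$ are positive too. Each of these functions $\phi$ vanishes on the axes, so
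$$
\int\phi(g^v_+,g^v_-)=\int_0^\infty\!\!\int_0^\infty\big|\{g^v_+>a\}\cap\{g^v_->b\}\big|\;\partial_a\partial_b\phi\;da\,db .
$$
The two sets are intervals whose lengths do not depend on $v$ and whose centres are $2m|v_1|$ apart. Hence the integral is a continuous, strictly decreasing function of $|v_1|$. Theorem~\ref{th:main} gives $|\hat v_1|\to1$ and the limit of the error. The strict inequality holds because $\tau_t>0$ for $0<t<\infty$.
\end{proof}

This peak resembles double descent~\cite{belkin}. Here, though, the classifier interpolates on both sides of it, and it occurs at $d\asymp N/\ln N$. For non-radial data the projection itself can change with the dimension.

\begin{observation}
Let the priors be equal and $f_\pm=\nor(\pm me_1,\mathrm{diag}(1,s^2,1,\dots,1))$, with fixed $m>0$ and $s>e^{m^2}$. If $\alpha_N\to0$, then $\err(\hat v)\to1/2$. If $\liminf\alpha_N\ge H$, then $|\hat v^Te_1|\to1$ and the limiting error is at most twice the Bayes risk.
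\end{observation}
\begin{proof}
Both projected classes have variance $s_v^2=1+(s^2-1)v_2^2$. Since $v_1^2\le1-v_2^2$,
$$
-\ln\big(2\sqrt\pi\,\ip(v)\big)=\ln s_v+\frac{m^2v_1^2}{s_v^2}\le\ln s_v+\frac{m^2}{s^2-1}\Big(\frac{s^2}{s_v^2}-1\Big).
$$
The right side is convex in $\ln s_v\in[0,\ln s]$, with end values $m^2<\ln s$, and equality holds when $|v_2|=1$. So in regime (i) we have $|\hat v_2|\to1$. The projected classes coincide in the limit, and the error tends to $1/2$.

Conditional entropy is scale invariant. By the previous proof it is a strictly decreasing function of $|v_1|/s_v$, so in regime (iii) we have $|\hat v_1|\to1$. Finally, $\Er_\infty(e_1)\le2\int\min\{g^{e_1}_+,g^{e_1}_-\}$, and the last integral is the Bayes risk.
\end{proof}

So for this dataset in the plane the classifier is no better than a coin, although the Bayes risk is arbitrarily small for large $m$. Appending $HN/\ln N$ coordinates of pure noise makes it find the optimal projection.

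\section{Conclusions}

The largest margin multithreshold classifier memorizes its training set, yet its projection optimizes a deterministic objective. A single equation, \eqref{eq:main}, determines this objective, the margin and the formula for the test error for all $d=o(N)$. As $d\ln N/N$ grows from $0$ to $H$, the objective moves from R\'enyi's quadratic cross entropy to Shannon's mutual information. Our results concern global optima and classes with a Gaussian component. They do not give an efficient way to find the optimum, and they do not cover windows comparable to the margin.

\end{document}
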